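# Consistency and persistent reproducibility under bagging can replace rate conditions in machine learning based estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals from debiased machine learning rest on convergence rates for nuisance estimators. We show that, for independent and identically distributed data, a reproducibility property can take the place of these rates. Call an estimator reproducible on a dataset if its averages over three and over six random disjoint bags agree to within a vanishing fraction of a standard error, and its bag estimates vary across seeds nearly normally on the matching scale. Suppose an arbitrary estimator is consistent, at no specified rate, and is reproducible with probability bounded away from zero at all large sample sizes. We prove that, on reproducible datasets, its bagged version is asymptotically linear about the true parameter. The probability of obtaining a reproducible dataset whose Wald interval misses the truth is asymptotically at most the nominal error rate. No moment or smoothness condition is used. Conversely, classical asymptotic linearity implies reproducibility with probability tending to one. If reproducibility holds uniformly over a nonparametric neighbourhood on which the estimator is consistent and the parameter is differentiable, the influence function converges to the efficient one.

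## 1. Introduction

Estimators built on machine learning attract two criticisms that are usually discussed separately. Their value depends on arbitrary choices, such as a random seed or a number of folds. Their confidence intervals also depend on nuisance estimators converging quickly, typically faster than $n^{-1/4}$ (Chernozhukov et al., 2018), which is seldom known for the algorithms actually used. To illustrate, suppose an epidemiologist reruns an analysis under many seeds and several ways of dividing the data, and the estimate barely moves. This answers the first criticism. We ask whether such behaviour has any bearing on the second.

Earlier work on seeds is mainly concerned with making estimates stable. Williams & Schuler (2026) define random seed stability and obtain it by bagging, and Ritzwoller & Romano (2023) aggregate sample splits until a tolerance is met. Work on validity takes the control of bias as an input. Chen et al. (2022) and Velez (2024) use algorithmic stability to dispense with sample splitting or to allow many folds, but keep the $n^{-1/4}$ rate. Fava (2026) centres a cross-fitted statistic at a data-dependent target, and the jackknife of Li et al. (2026) builds on a linear expansion. Liu et al. (2020) give tests that can detect bias, although passing them does not establish its absence. Resampling diagnostics for failures of standard asymptotics appear in Beran (1997), Kleiner et al. (2013) and Cavaliere et al. (2025). The closest classical result is that of Hartigan (1975), who characterizes joint normality of a statistic and its subsample values. His conditions concern truncated moments of a statistic that has already been centred and scaled.

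In this paper, we derive the centring, the scaling and the linear expansion from consistency and from behaviour across seeds. The estimator is a black box and the observations are independent and identically distributed. We make three contributions:

1. we prove, in finite samples, that an average over a fixed number of disjoint bags, at least three, is close to one fixed sample mean on nearly all datasets where it is seed stable;
2. we prove that, if a consistent estimator is reproducible in the sense of Definition 2 with probability bounded away from zero at all large sample sizes, then on reproducible datasets its bagged version is asymptotically linear about the true parameter, and we give a converse; and
3. we prove that uniformity of this property over a nonparametric neighbourhood forces efficiency for a differentiable parameter.

The second is the main result. Its hypothesis concerns all large sample sizes, and §5 shows that reproducibility at a single sample size cannot exclude bias.

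## 2. Defining reproducibility under bagging

Let $z_1,z_2,\dots$ be independent draws from a distribution $P$ on a standard Borel space, and let $\mathcal D_n=(z_1,\dots,z_n)$. An estimator is a measurable real function $\Psi(\mathcal D,s)$ of a dataset of any size and an independent random seed $s$. It stands for a whole analysis, including any tuning, cross-fitting or bagging, and it sees only the data passed to it. We require only that its distribution over $s$ not depend on the order of the rows, which can be arranged by shuffling them first.

We write $\mathbb P_I\phi$ for the average of $\phi(z_i)$ over $i\in I$, and $\mathbb P_n\phi$ when $I=[n]$. Norms without a subscript are $L_2$ norms, $\Phi$ is the standard normal distribution function, and a median is the midpoint of the interval of medians. A subscript on $\mathrm{pr}$ indicates that the data are held fixed.

Suppose $V$ divides $n$. A run $\zeta$ consists of a uniformly random partition of $[n]$ into bags $I_1,\dots,I_V$ of size $m=n/V$, together with independent seeds $s_1,\dots,s_V$. Define
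$$
\Psi_v=\Psi\{\mathcal D_n(I_v),s_v\},\qquad 
\bar\Psi_V=\frac1V\sum_{v=1}^V\Psi_v,\qquad 
R_V=\frac{\Psi_1-\bar\Psi_V}{(V-1)^{1/2}} .
$$

**Definition 1** (Williams & Schuler, 2026). The estimator $\bar\Psi_V$ is random seed $(\epsilon,\delta)$-stable on $\mathcal D_n$ if, for independent runs,
$$\mathrm{pr}_{\zeta,\zeta'}\{|\bar\Psi_V(\zeta)-\bar\Psi_V(\zeta')|\ge\epsilon\}\le\delta .$$

If $\Psi$ is a sample mean, then $\bar\Psi_V$ depends on neither $\zeta$ nor $V$, and the standard deviation of $R_V$ over runs is the usual standard error. For a general estimator we therefore take as standard error
$$\tau=\tau(\mathcal D_n)=\mathrm{median}_\zeta|R_3|\,/\,\Phi^{-1}(3/4).$$

**Definition 2.** Let $n$ be a multiple of six. The estimator $\Psi$ is $\xi$-reproducible on $\mathcal D_n$ if $\tau>0$ and, for independent runs,
$$
\mathrm{pr}_{\zeta,\zeta'}\{|\bar\Psi_3(\zeta)-\bar\Psi_6(\zeta')|\ge\xi\tau\}\le\xi, \tag{1}
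$$
$$
\sup_x|\mathrm{pr}_\zeta(R_V\le\tau x)-\Phi(x)|\le\xi\qquad(V=3,6). \tag{2}
$$

Condition (1) says that neither the seed nor the number of bags matters. It implies that $\bar\Psi_3$ and $\bar\Psi_6$ are both $(2\xi\tau,2\xi)$-stable. Condition (2) can be read from a normal quantile plot of the bag estimates. Both are properties of the observed dataset, and neither refers to a parameter, an influence function or a rate.

## 3. Random seed stability and linearity

Averaging enough bags makes any bounded estimator seed stable. With a fixed number of disjoint bags, by contrast, stability is very restrictive. The reason is the following inequality.

**Lemma 1.** *Let $X=(X_1,\dots,X_N)$ have independent coordinates, let $X'$ be an independent copy, and let $S$ be an independent, uniformly random subset of $[N]$. Let $X^S$ agree with $X$ on $S$ and with $X'$ elsewhere. For any measurable real function $f$, put $\Delta f=f(X)+f(X')-f(X^S)-f(X^{S^c})$. Then*
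$$
\inf_{\ell}E\tanh^2\{f(X)-\ell(X)\}\le2^{14}\,E\tanh^2(\Delta f),
$$
*where $\ell$ ranges over the additive functions $\sum_i\ell_i(x_i)$.*

*Suppose further that $N=2k$, that the coordinates are identically distributed, and that $f$ is symmetric within each half of its arguments and changes sign when the halves are exchanged. Then $\ell$ may be restricted to the form $\sum_{i\le k}w(x_i)-\sum_{i>k}w(x_i)$.*

The contrast $\Delta f$ is the diamond test of Dinur & Golubev (2019), analysed for binary-valued functions by Westover et al. (2024). Bogdanov & Prakriya (2021) test exact additivity over general groups. With squares in place of $\tanh^2$, the inequality follows from the Hoeffding decomposition. We need a bounded loss because Definition 1 controls no moment.

**Theorem 1.** *Fix $V\ge3$. There are constants $C,c>0$, depending only on $V$, with the following property. For every estimator, every $P$, every multiple $n$ of $V$, and all $\epsilon,a>0$ and $\delta\ge0$, there is a nonrandom function $\chi$ such that*
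$$
\mathrm{pr}\{\bar\Psi_V\text{ is }(\epsilon,\delta)\text{-stable on }\mathcal D_n,\ |\Psi_1-\mathbb P_{I_1}\chi|>a\}\le C\,(\delta+\epsilon/a+1/n)^c .
$$
*The same bound holds with $\bar\Psi_V-\mathbb P_n\chi$ in place of $\Psi_1-\mathbb P_{I_1}\chi$.*

Theorem 1 does not assume that stability is typical. The estimator may behave arbitrarily on most datasets, yet a single function $\chi$ describes it on nearly all of those where it is stable.

## 4. Implications for debiased machine learning

Let $\psi$ be a real parameter on a model $\mathcal P$. Fix tolerances $\xi_n\to0$, and let $\mathcal G_n$ be the event that $\Psi$ is $\xi_n$-reproducible on $\mathcal D_n$. In this section $n$ runs through the multiples of six. We say that $U_n=o_p(u_n)$ on $\mathcal G_n$ if $\mathrm{pr}(\mathcal G_n,|U_n|>tu_n)\to0$ for every $t>0$.

**Theorem 2.** *Assume that*

(A) *for each $P\in\mathcal P$, $\Psi(\mathcal D_m,s)\to\psi(P)$ in probability as $m\to\infty$;*

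(B) $\liminf_n\inf_{P\in\mathcal P}\mathrm{pr}(\mathcal G_n)>0$.

*Then there are functions $\phi_n=\phi_{n,P}$, with mean zero and variance $\sigma_n^2>0$, such that the following hold uniformly over $\mathcal P$.*

(i) $\|\phi_n\|_\infty=o(n^{1/2}\sigma_n)$ *and* $\|\phi_{2n}-\phi_n\|=o(\sigma_n)$.

(ii) *On $\mathcal G_n$,*
$$
\bar\Psi_3-\psi(P)=\mathbb P_n\phi_n+o_p(n^{-1/2}\sigma_n),\qquad \tau=n^{-1/2}\sigma_n\{1+o_p(1)\}.
$$

(iii) *For every $\alpha\in(0,1)$,*
$$
\mathrm{pr}\{\mathcal G_n,\ |\bar\Psi_3-\psi(P)|>\Phi^{-1}(1-\alpha/2)\,\tau\}\le\alpha+o(1).
$$

*If $\inf_P\mathrm{pr}(\mathcal G_n)\to1$, then the coverage of this interval tends to $1-\alpha$, and the unbagged estimator satisfies $\Psi(\mathcal D_m,s)-\psi(P)=\mathbb P_m\phi_{6m}+o_p(m^{-1/2}\sigma_{6m})$.*

The model may consist of a single distribution. By (i), $\mathbb P_n\phi_n$ is asymptotically normal and $\sigma_{2n}/\sigma_n\to1$. Thus the standard error asymptotically falls by a factor $2^{1/2}$ each time the sample doubles, and this scaling is a conclusion. Part (iii) bounds a joint probability. We do not claim nominal coverage conditional on $\mathcal G_n$ unless $\mathrm{pr}(\mathcal G_n)\to1$.

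Consider the cross-fitted augmented inverse probability weighted estimator of an average treatment effect. Suppose outcomes and fitted values are bounded, and true and fitted propensities are bounded away from zero and one. Then (A) holds once either nuisance estimator is consistent in $L_2$, which can be guaranteed without smoothness assumptions (Stone, 1977). Condition (B) does the work of the product rate condition. The next result shows that it asks for no more than the usual conclusion.

**Corollary 1.** *For a fixed $P$, the following are equivalent.*

(a) *The estimator is consistent for $\psi(P)$, and $\mathrm{pr}(\mathcal G_n)\to1$ for some $\xi_n\to0$.*

(b) *There are mean-zero functions $\varphi_m$, with standard deviations $0<\varsigma_m=o(m^{1/2})$, such that $\|\varphi_m\|_\infty=o(m^{1/2}\varsigma_m)$, $\|\varphi_{2m}-\varphi_m\|=o(\varsigma_m)$ and*
$$\Psi(\mathcal D_m,s)-\psi(P)=\mathbb P_m\varphi_m+o_p(m^{-1/2}\varsigma_m).$$

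*Both hold if $\Psi$ is asymptotically linear with a fixed influence function of finite, positive variance.*

Theorem 2 also limits what any stabilization method can achieve.

**Corollary 2.** *Suppose a bounded estimator satisfies* (A) *and $\inf_P\mathrm{pr}(\mathcal G_n)\to1$. Then $\psi$ can be estimated with error $O_p(n^{-1/2+\nu})$, uniformly over $\mathcal P$, for every $\nu>0$.*

Consider a treatment-specific mean with $d$ continuous covariates, where the outcome regression and the inverse propensity have Hölder exponents summing to $b$. The minimax rate is no faster than $n^{-2b/(2b+d)}$ (Robins et al., 2009). When $b<d/2$, no bounded consistent estimator is therefore reproducible with probability tending to one uniformly over that model, however many seeds it averages internally.

We next turn to efficiency. For a mean-zero function $h$ with $\|h\|_\infty<1$, let $P_h$ have density $1+h$ with respect to $P$.

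**Theorem 3.** *Assume* (A) *and* (B)*, and fix $P\in\mathcal P$.*

(i) *If $P_{h_n}\in\mathcal P$, $\|h_n\|_\infty\to0$ and $\|h_n\|=O(n^{-1/2})$, then*
$$\psi(P_{h_n})-\psi(P)=E(h_n\phi_n)+o(n^{-1/2}\sigma_n).$$

(ii) *Suppose that $\mathcal P$ contains $P_h$ whenever $\|h\|_\infty$ is small enough. Suppose also that $\psi(P_h)-\psi(P)=E(h\phi^*)+o(\|h\|)$ as $\|h\|_\infty\to0$, where $E\phi^*=0$ and $0<\|\phi^*\|<\infty$. Then $\|\phi_n-\phi^*\|\to0$, so that $\bar\Psi_3-\psi(P)=\mathbb P_n\phi^*+o_p(n^{-1/2})$ on $\mathcal G_n$.*

Part (i) says that $\phi_n$ acts as a gradient of $\psi$, and it applies to models defined by smoothness restrictions. Part (ii) needs a full neighbourhood, which such models generally do not contain.

Definition 2 can be checked by simulation, as follows.

1. Fix $\xi$ and $M$. Draw $M$ independent three-bag runs and $M$ independent six-bag runs, and pair them.
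2. Let $\hat\tau$ be the sample median of $|R_3|$ divided by $\Phi^{-1}(3/4)$.
3. Check that $\hat\tau>0$, and check (1) and (2) with $\hat\tau$ in place of $\tau$ and frequencies in place of probabilities.
4. If the checks pass, report $\bar\Psi_3\pm\Phi^{-1}(1-\alpha/2)\hat\tau$, using the first run.

Suppose that $\xi\to0$, $M\xi^2\to\infty$, (A) holds, and the probability of passing stays bounded away from zero. Then the probability of reporting an interval that misses $\psi(P)$ is at most $\alpha+o(1)$; see the Appendix.

## 5. Examples

Three examples mark the limits of the results.

*Two bags are not enough for Theorem 1.* Let the observations be Bernoulli with mean $1/n$, and let $\Psi$ indicate that its dataset contains at least two ones. If $\mathcal D_n$ contains 0, 1 or 3 ones, then $\bar\Psi_2$ equals $0$, $0$ or $1/2$ respectively, for every seed. Each case has probability bounded away from zero. Any $\mathbb P_n\chi$ is affine in the number of ones, so it cannot be within $1/20$ of all three values.

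*The number of bags must be varied.* Let the observations be normal, and let $\Psi(\mathcal D_m,s)$ be their mean plus $m^{-1/10}$. This estimator is consistent, and each $\bar\Psi_V$ is free of seed dependence, but its bias dominates its standard error. Only the comparison in (1) detects the problem.

*Reproducibility must persist.* Replace $m^{-1/10}$ by $1/j$ for $2^{2^j}\le m<2^{2^{j+1}}$. The estimator remains consistent. Whenever $n/6$ and $n/3$ lie in the same range, it is exactly as reproducible as the sample mean, yet its interval misses with probability tending to one. Hence the lower limit in (B) cannot be replaced by an upper limit. Condition (B) remains an assumption about larger samples, although it concerns an event that can be observed at each sample size.

## Appendix: Proofs

The constants $C,c>0$ depend at most on $V$ and may change from line to line. An event or statistic is *symmetric* if it is invariant under permutations of the observations. We use the symmetrization inequality $\mathrm{pr}(|U-\mathrm{median}\,U|>t)\le2\,\mathrm{pr}(|U-U'|>t)$, where $U'$ is an independent copy of $U$.

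### Lemma 1

*Proof.* Let $\Pi$ be the orthogonal projection onto the square-integrable additive functions, including constants. For a function $g$ with $|g|\le1$, put $p=Eg^2$ and
$$(u_1,u_2,u_3,u_4)=\{g(X),\,g(X'),\,-g(X^S),\,-g(X^{S^c})\}.$$
Let $e_j$ be the $j$th elementary symmetric polynomial in these four numbers. We first show that, if $Eg=0$, then
$$
E\{u_1(e_1+e_3)\}\ge p/16-2\|\Pi g\|^2. \tag{A1}
$$

Fix $S$ and write $X=(x,y)$, where $x$ holds the coordinates in $S$. Decompose $g=g_1(x)+g_2(y)+g_{12}(x,y)$ into main effects and interaction. Put
$$t=\|g_1\|^2+\|g_2\|^2,\qquad k_1(x)=E_y(g_{12}g_2),\qquad k_2(y)=E_x(g_{12}g_1).$$
Integrating out $X'$ gives
$$
E(u_1e_1)=p-t,\qquad E(u_1^2u_3u_4)=E(g^2g_1g_2),\qquad E\{u_1^2u_2(u_3+u_4)\}=-pt-E\{g^2(k_1+k_2)\}.
$$
Let $Y=g_1g_2-k_1-k_2$, a sum of three orthogonal mean-zero terms. For fixed $S$ we have shown that
$$E\{u_1(e_1+e_3)\}=p-(1+p)t+E(g^2Y)+E(u_1u_2u_3u_4).$$
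The last term is the squared norm of the kernel
$$
E_y\{g(x,y)g(x',y)\}=\|g_2\|^2+k_1(x)+k_1(x')+\big[g_1(x)g_1(x')+E_y\{g_{12}(x,y)g_{12}(x',y)\}\big].
$$
The four summands are orthogonal, so
$$E(u_1u_2u_3u_4)\ge\|g_2\|^4+2\|k_1\|^2+\|g_1\|^4+2\|k_2\|^2\ge\|Y\|^2+t^2/4 .$$
Since $EY=0$, we also have $\|Y\|^2+E(g^2Y)\ge-\mathrm{var}(g^2)/4\ge-p(1-p)/4$. For fixed $S$, the left side of (A1) is therefore at least
$$F(t)=p-(1+p)t+t^2/4-p(1-p)/4 .$$

A Hoeffding component of order $j\ge1$ contributes its squared norm to $t$ with probability $2^{1-j}$ over $S$. Hence $E_St\le p/2+\|\Pi g\|^2$. The function $F$ is convex, with slope in $[-2,0]$ on $[0,2]$, and $F(p/2)=p/4-3p^2/16\ge p/16$. Jensen's inequality proves (A1).

Now let $f$ be bounded. For $\lambda>0$, let $\ell$ be the unique square-integrable additive minimizer of $E\log\cosh(f-\ell)+\lambda\|\ell\|^2/2$, and put $g=\tanh(f-\ell)$. The first-order condition is $\Pi g=\lambda\ell$. Comparison with $\ell=0$ gives
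$$(Eg)^2\le\|\Pi g\|^2\le2\lambda E\log\cosh f .$$
Apply (A1) to $(g-Eg)/(1+|Eg|)$, which is uniformly within $2|Eg|$ of $g$. As $\lambda\to0$, this yields $p/16\le E\{u_1(e_1+e_3)\}+o(1)$.

Because $\Delta\ell=0$, the addition formula for $\tanh$ gives
$$e_1+e_3=(1+e_2+e_4)\tanh(\Delta f),\qquad |1+e_2+e_4|\le8.$$
Thus $p/16\le8p^{1/2}\|\tanh\Delta f\|+o(1)$, which is the stated bound.

For general $f$, clip at $\pm H$ and let $H\to\infty$. Each expectation in the lemma changes by at most $4\,\mathrm{pr}(|f|>H)$. Finally, clipping preserves the stated symmetries, the unique minimizer inherits them, and an additive function with these symmetries has the stated form. ∎

### Theorem 1

Lemma 1 applies to a product measure, whereas stability is known only on an event. Two lemmas bridge this gap. The first is in the spirit of reverse hypercontractivity (Mossel et al., 2013).

**Lemma A1.** *Let $\mathcal G$ be a symmetric event, and let $R,U\subset[n]$ be disjoint with $|U|\ge n/3$. Let $\Gamma$ be a statistic that is symmetric in the observations outside $R$. Let $\Lambda$ depend only on the observations outside $U$ and on independent auxiliary randomness. Let $\kappa(z_R)$ be the median of $\Gamma$ given $z_R$ and $\mathcal G$, or zero if $\mathrm{pr}(\mathcal G\mid z_R)=0$. If $t\ge0$, $1/n\le\eta<1$ and $\mathrm{pr}(\mathcal G,|\Gamma-\Lambda|>t)\le\eta$, then*
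$$\mathrm{pr}\{\mathcal G,|\Gamma-\kappa(z_R)|>2t\}\le C\eta^c .$$

*Proof.* Fix the auxiliary randomness at a value for which the hypothesis holds. Put $L=\lceil\frac12\log_2(1/\eta)\rceil\le n$, and divide $[n]\setminus R$ into $L$ groups of size at most $2n/L$.

Any union of at most $L/6$ groups is contained in the image of $U$ under a permutation fixing $R$ pointwise. For each such union there is therefore a permuted version of $\Lambda$ that ignores it and satisfies the hypothesis. Let $\mathcal G'$ be the part of $\mathcal G$ on which all these versions are within $t$ of $\Gamma$. Then $\mathrm{pr}(\mathcal G\setminus\mathcal G')\le2^L\eta$. Two datasets in $\mathcal G'$ that share $z_R$ and differ in at most $L/6$ groups have values of $\Gamma$ within $2t$ of each other.

Given $z_R$, the sets $\mathcal G'\cap\{\Gamma>\kappa+2t\}$ and $\mathcal G'\cap\{\Gamma\le\kappa\}$ are thus more than $L/6$ apart in Hamming distance on the groups. By the bounded differences inequality (McDiarmid, 1989), of two sets at distance $r$ in a product of $L$ probability spaces, one has probability at most $\exp\{-r^2/(2L)\}$. The definition of $\kappa$ gives
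$$\mathrm{pr}(\mathcal G,\Gamma>\kappa+2t\mid z_R)\le\mathrm{pr}(\mathcal G,\Gamma\le\kappa\mid z_R).$$
Whichever of the two sets is the small one, the left side is at most $e^{-L/72}+\mathrm{pr}(\mathcal G\setminus\mathcal G'\mid z_R)$. Integrating, and treating the lower tail in the same way, gives the bound $2e^{-L/72}+2^{L+1}\eta\le C\eta^c$. ∎

**Lemma A2.** *Let $\mathcal G$ be a symmetric event with $p=\mathrm{pr}(\mathcal G)\ge2\gamma^{1/2}>0$. There is a set $\mathcal Z_0$ such that $nP(\mathcal Z_0^c)\le2\gamma^{-1/2}$, $\mathrm{pr}(\mathcal G,\text{ some }z_i\notin\mathcal Z_0)\le2\gamma^{1/2}$ and, for $N\le n$,*
$$
\mathrm{pr}\{z_1,\dots,z_N\in\mathcal Z_0,\ \mathrm{pr}(\mathcal G\mid z_1,\dots,z_N)<\gamma/2\}\le C(N/n)^2\gamma^{-4}.
$$

*Proof.* Let $h(z)=\mathrm{pr}(\mathcal G\mid z_1=z)-p$ and $\mathcal Z_0=\{z:p+h(z)>\gamma\}$. The Hoeffding decomposition of the indicator of $\mathcal G$ gives $nEh^2\le p$. Outside $\mathcal Z_0$ we have $|h|\ge p/2$, so $nP(\mathcal Z_0^c)\le4/p\le2\gamma^{-1/2}$. By a union bound, the second probability is at most $\gamma nP(\mathcal Z_0^c)$.

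The same decomposition gives
$$\mathrm{pr}(\mathcal G\mid z_1,\dots,z_N)=p+\sum_{i\le N}h(z_i)+\omega,\qquad E\omega^2\le(N/n)^2,$$
because $\binom Nj/\binom nj\le(N/n)^2$ for $j\ge2$. Thus $|\omega|>\gamma/4$ has probability at most $16(N/n)^2\gamma^{-2}$.

On the rest of the event in question, $\sum_{i\le N}h(z_i)<-(p-\gamma)-\gamma/4$, while every summand exceeds $-(p-\gamma)$. The partial sums must therefore reach $-\gamma/8$, and the terms after the first such time must sum to less than $-\gamma/8$. As in Hoffmann-Jørgensen (1974), independence and the inequalities of Kolmogorov and Chebyshev bound this probability by $\{64(N/n)\gamma^{-2}\}^2$. ∎

*Proof of Theorem 1.* Rescale so that $a=1$. Let $\mathcal G$ be the event of stability, which is symmetric, and put $\eta=\delta+\epsilon+1/n$. We may assume that $\eta$ is below any given constant. Write
$$|U|_{\mathcal G}=E\{1_{\mathcal G}\min(1,|U|)\},$$
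and write $U\approx U'$ when $|U-U'|_{\mathcal G}\le C\eta^c$. By Markov's inequality, Lemma A1 turns $\Gamma\approx\Lambda$ into $\Gamma\approx\kappa(z_R)$. Juxtaposition of index sets denotes disjoint union.

*Step 1: removing the seeds.* For $|I|=m$, let $f(I)$ be the median over $s$ of $\Psi\{\mathcal D_n(I),s\}$. Two runs, however they are coupled to each other, can each be compared with an independent third run. Their values of $\bar\Psi_V$ are therefore related by $\approx$. Redrawing only $s_1$ and symmetrizing gives $\Psi_1\approx f(I_1)$.

Next take two fixed partitions into bags of size $m$, and apply the same uniformly random permutation to both. Since the data are exchangeable and $\mathcal G$ is symmetric, the two fixed partitions satisfy
$$\sum_vf(I_v)\approx\sum_vf(I_v'). \tag{A2}$$

*Step 2: the effect of a swap.* Let $A,A'$ be disjoint sets of size $k\le m$. Let $J,J'$ be sets of size $m-k$, both disjoint from $AA'$. Take a partition whose first bag is $JA$, whose second contains $A'$, and whose third contains $J'\setminus J$.

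Consider the four partitions obtained by swapping or not swapping $A$ with $A'$, and $J\setminus J'$ with $J'\setminus J$. Only the first bag is affected by both swaps. The other bags cancel in the alternating sum, so (A2) gives
$$f(JA)-f(JA')\approx f(J'A)-f(J'A').$$

Let $\Gamma$ be the median of the left side over all $J$. By symmetrization and exchangeability, $\Gamma\approx f(JA)-f(JA')$ for each $J$. This difference ignores at least $n-2m\ge n/3$ observations. Lemma A1 with $R=AA'$ now gives
$$
|f(JA)-f(JA')-\kappa(z_A,z_{A'})|_{\mathcal G}\le\beta, \tag{A3}
$$
where $\beta=C\eta^c\ge1/n$ does not depend on $k$. By construction, $\kappa$ is symmetric within each argument and changes sign when the arguments are exchanged. By exchangeability, the same $\kappa$ serves for all index sets of these sizes.

*Step 3: the effect is additive.* Choose $k=\lfloor\beta^{1/2}n\rfloor$ and $\gamma=\beta^{1/10}$. Then $\beta^{1/2}/2\le k/n\le\beta^{1/2}$ and $4k\le m$. If $\mathrm{pr}(\mathcal G)<2\gamma^{1/2}$, there is nothing to prove. Otherwise take $\mathcal Z_0$ from Lemma A2, and let $Q=P(\cdot\mid\mathcal Z_0)$.

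Take disjoint sets $A,A',B,B'$ of size $k$ and $J$ of size $m-2k$. Two applications of (A3) give
$$|\kappa(z_A,z_{A'})+\kappa(z_B,z_{B'})-f(JAB)+f(JA'B')|_{\mathcal G}\le2\beta .$$
The terms in $f$ do not change when elements are swapped between $A$ and $B$, or between $A'$ and $B'$. With $X=(z_A,z_{A'})$ and $X'=(z_B,z_{B'})$, it follows that $E\{1_{\mathcal G}\tanh^2(\Delta\kappa)\}\le4\beta$.

These $N=4k$ observations all lie in $\mathcal Z_0$ with probability at least $1-8\beta^{1/2}\gamma^{-1/2}\ge1/2$. Split according to whether the conditional probability of $\mathcal G$ given them is below $\gamma/2$. Lemma A2 yields
$$E_Q\tanh^2(\Delta\kappa)\le2\{C\beta\gamma^{-4}+(2/\gamma)4\beta\}\le C\beta^{3/5}.$$
Lemma 1, applied under $Q$, supplies a function $w$, set to zero outside $\mathcal Z_0$, for which
$$r(A,A')=\kappa(z_A,z_{A'})-\sum_{i\in A}w(z_i)+\sum_{i\in A'}w(z_i)$$
satisfies $E_Q\min(1,r^2)\le C\beta^{3/5}$.

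*Step 4: chaining the swaps.* Put $\tilde f(I)=f(I)-\sum_{i\in I}w(z_i)$. If $|I\setminus I'|=qk$, we can pass from $I$ to $I'$ by $q\le2\beta^{-1/2}$ swaps of mutually disjoint pairs $(A_j,A_j')$. Writing $r_j=r(A_j,A_j')$, we obtain from (A3) that
$$\Big|\tilde f(I)-\tilde f(I')-\sum_jr_j\Big|_{\mathcal G}\le q\beta\le2\beta^{1/2}.$$
Under $Q^n$ the $r_j$ are independent and symmetrically distributed. Truncating each at one gives
$$E_Q\min\Big\{1,\Big(\sum_jr_j\Big)^2\Big\}\le\sum_jE_Q\min(1,r_j^2)\le C\beta^{1/10}.$$
The restriction of $P^n$ to $\mathcal Z_0^n$ is at most $Q^n$, and the rest of $\mathcal G$ has probability at most $2\gamma^{1/2}$. Hence $\tilde f(I)\approx\tilde f(I')$.

If $0<|I\setminus I'|=j<k$, form $I''$ from $m-k$ elements of $I\cap I'$ and $k$ elements outside $I\cup I'$. Then $|I\setminus I''|=|I'\setminus I''|=k$. Any two bags are thus linked by at most three chains of the preceding kind, and $\tilde f(I)\approx\tilde f(I')$ for all $I$ and $I'$.

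Finally, let $\Gamma$ be the median of $\tilde f(I)$ over all bags. It is symmetric, and $\Gamma\approx\tilde f(I)$. Lemma A1 with $R=\emptyset$ gives $\Gamma\approx\theta$ for a constant $\theta$. With $\chi=\theta+mw$ we obtain $\Psi_1\approx\mathbb P_{I_1}\chi$, which is the first claim. A union bound over the bags gives the second. ∎

### Theorem 2

In the next three lemmas, the distribution $P$ may vary arbitrarily with the sample size.

**Lemma A3.** *Let $\mathcal G$ and $\mathcal G'$ be symmetric events in $\mathcal D_n$. Let the event $\mathcal E$ depend only on the first $2n/3$ observations and on independent randomness. If $\mathrm{pr}(\mathcal G\setminus\mathcal E)\to0$ and $\mathrm{pr}(\mathcal G'\cap\mathcal E)\to0$, then $\min\{\mathrm{pr}(\mathcal G),\mathrm{pr}(\mathcal G')\}\to0$.*

*Proof.* Apply Lemma A1 to the event $\mathcal G\cup\mathcal G'$, with $\Gamma=1_{\mathcal G}$, $\Lambda=1_{\mathcal E}$, $R=\emptyset$ and $t=0$. It shows that $\min\{\mathrm{pr}(\mathcal G),\mathrm{pr}(\mathcal G'\setminus\mathcal G)\}\to0$. The hypotheses also give $\mathrm{pr}(\mathcal G\cap\mathcal G')\to0$. ∎

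**Lemma A4.** *Let $\sigma=\sigma_m>0$, and let $\phi,\phi'$ have mean zero and supremum norms $o(m^{1/2}\sigma)$. Suppose that constants $\theta,\theta'$ satisfy $\theta-\theta'+\mathbb P_m(\phi-\phi')=o_p(m^{-1/2}\sigma)$ on events with probabilities bounded away from zero. Then $\|\phi-\phi'\|=o(\sigma)$ and $\theta-\theta'=o(m^{-1/2}\sigma)$.*

*Proof.* Suppose that $\|\phi-\phi'\|/\sigma$ is bounded away from zero along a subsequence. Then $m^{1/2}\mathbb P_m(\phi-\phi')/\|\phi-\phi'\|$ is asymptotically standard normal by Lindeberg's theorem. It falls in any nonrandom interval of length $o(1)$ with vanishing probability, a contradiction. This proves the first claim. The second then follows from Chebyshev's inequality. ∎

We use two facts about the sum of a simple random sample from numbers $y_1,\dots,y_n$ that sum to zero. First, its fourth moment is at most that under sampling with replacement (Hoeffding, 1963, Theorem 4). Second, for a fixed sampling fraction in $(0,1)$, the sum divided by its standard deviation is asymptotically standard normal if and only if $\max_iy_i^2/\sum_iy_i^2\to0$ (Hájek, 1960, Theorem 3.1).

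**Lemma A5.** *Suppose that $\liminf\mathrm{pr}(\mathcal G_n)>0$, and let $V\in\{3,6\}$. There are constants $\theta$ and mean-zero functions $\phi$, with $\sigma=\|\phi\|>0$ and $\|\phi\|_\infty=o(n^{1/2}\sigma)$, such that on $\mathcal G_n$*
$$
\Psi_1=\theta+\mathbb P_{I_1}\phi+o_p(n^{-1/2}\sigma),\qquad\tau=n^{-1/2}\sigma\{1+o_p(1)\}. \tag{A4}
$$

*Proof. Step 1: the scale of $\tau$.* Let $q$ be the median of $\tau$ given $\mathcal G_n$, and put $H=\xi_n^{-1/8}$. For independent three-bag runs, let $Y=|\Psi_1(\zeta)-\Psi_1(\zeta')|$. On $\mathcal G_n$, conditions (1) and (2) show that the conditional distribution function of $Y/(2\tau)$ is within $O(\xi_n)$ of that of $|N(0,1)|$.

The variable $Y$ uses at most $2n/3$ observations, which by exchangeability we may take to be among the first $2n/3$. For $b>0$, apply Lemma A3 to $\mathcal E=\{Y\le H^{1/2}b\}$ and the events $\mathcal G_n\cap\{\tau\le b\}$ and $\mathcal G_n\cap\{\tau\ge Hb\}$. The choices $b=q$ and $b=q/H$ give
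$$\mathrm{pr}(\mathcal G_n,\ \tau/q\notin[1/H,H])\to0 .$$

On the rest of $\mathcal G_n$, the estimator $\bar\Psi_V$ is $(2\xi_nHq,2\xi_n)$-stable. Theorem 1 with $a=\xi_n^{1/2}q$ gives a function $\chi$ with $\Psi_1=\mathbb P_{I_1}\chi+o_p(\tau)$ on $\mathcal G_n$, and likewise for the other bags.

*Step 2: no observation dominates.* Put $T^2=\sum_i\{\chi(z_i)-\mathbb P_n\chi\}^2$ and $W=(\mathbb P_{I_1}\chi-\mathbb P_n\chi)/(V-1)^{1/2}$. Then $R_V=W+o_p(\tau)$ on $\mathcal G_n$. By Markov's inequality and (2), we can discard a part of $\mathcal G_n$ of vanishing probability so that, along every sequence of remaining datasets, $W/\tau$ converges in distribution over runs to $N(0,1)$.

Over runs, $W$ has mean zero and variance $T^2/\{n(n-1)\}$. Hoeffding's comparison gives $E_\zeta W^4\le C(E_\zeta W^2)^2$. Every subsequential limit of the standardized $W$ therefore has variance one. It follows that $T/(n\tau)\to1$ and that the standardized $W$ is asymptotically normal. By Hájek's theorem, there are constants $b_n\to0$, which we take to be at least $1/n$, such that $\max_i|\chi(z_i)-\mathbb P_n\chi|\le b_nT$ on the remaining datasets.

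*Step 3: truncation.* Let $\mu$ be the median of $\chi(z)$, and put $y=\chi-\mu$. With probability at least $1-2^{1-n}$, zero lies between the smallest and the largest $y(z_i)$. On the remaining datasets this gives $\max_i|y(z_i)|\le2b_nT$.

Put $\lambda=b_n^{-1/2}$, and choose $t\ge0$ with $nP(|y|>t)\le\lambda\le nP(|y|\ge t)$. With probability tending to one, some $|y(z_i)|$ is at least $t$, and at most $2\lambda$ of them exceed $t$. Let $y'=y1(|y|\le t)$. Then, on $\mathcal G_n$ outside an event of vanishing probability,
$$t\le2b_nT,\qquad\sum_i|y(z_i)-y'(z_i)|\le4b_n^{1/2}T. \tag{A5}$$

Define $\theta=\mu+Ey'$, $\phi=y'-Ey'$ and $T'^2=\sum_i\{\phi(z_i)-\mathbb P_n\phi\}^2$. By (A5), $T'/T=1+o_p(1)$ on $\mathcal G_n$. So with probability bounded away from zero we have $T'>0$ and $t\le3b_nT'$. Since $ET'^2\le n\sigma^2$, this forces $\sigma>0$ and $\|\phi\|_\infty\le2t=o(n^{1/2}\sigma)$. Chebyshev's inequality then gives $T'^2/(n\sigma^2)\to1$ in probability. Together with Steps 1 and 2 and (A5), this proves (A4). ∎

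*Proof of Theorem 2.* For each $n$, $P$ and $V\in\{3,6\}$, we select $(\theta_{n,V},\phi_{n,V})$ as follows. Add $\|\phi\|_\infty/(n^{1/2}\sigma)$ to the $|\cdot|_{\mathcal G_n}$-sizes of the two errors in (A4), measured in units of $n^{-1/2}\sigma$. Choose a pair within $1/n$ of the infimum of this sum, and put $\sigma_{n,V}=\|\phi_{n,V}\|$. Lemma A5 applies to every sequence in $\mathcal P$, so its conclusions hold uniformly for these pairs. Steps 1 and 2 below also apply to every sequence in $\mathcal P$, and are therefore uniform. Let $\gamma>0$ be a lower bound on $\inf_P\mathrm{pr}(\mathcal G_n)$ for large $n$.

*Step 1: one dataset, two bag sizes.* By (A4), $\sigma_{n,3}/\sigma_{n,6}\to1$, and $\bar\Psi_V=\theta_{n,V}+\mathbb P_n\phi_{n,V}+o_p(n^{-1/2}\sigma_{n,V})$ on $\mathcal G_n$. Condition (1) and Lemma A4 give
$$
\|\phi_{n,3}-\phi_{n,6}\|=o(\sigma_{n,3}),\qquad\theta_{n,3}-\theta_{n,6}=o(n^{-1/2}\sigma_{n,3}). \tag{A6}
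$$

*Step 2: one bag size, two datasets.* A bag of size $m=n/3$ occurs both in three-bag runs on $\mathcal D_n$ and in six-bag runs on $\mathcal D_{2n}$. By exchangeability we may take it to be $\mathcal D_m$. For $d_n\to0$ slowly enough, define
$$
\begin{aligned}
\mathcal E&=\{|\Psi(\mathcal D_m,s)-\theta_{n,3}-\mathbb P_m\phi_{n,3}|\le d_nn^{-1/2}\sigma_{n,3}\},\\
\mathcal E'&=\{|\Psi(\mathcal D_m,s)-\theta_{2n,6}-\mathbb P_m\phi_{2n,6}|\le d_nn^{-1/2}\sigma_{2n,6}\},
\end{aligned}
$$
so that $\mathrm{pr}(\mathcal G_n\setminus\mathcal E)\to0$ and $\mathrm{pr}(\mathcal G_{2n}\setminus\mathcal E')\to0$.

We claim that $\mathrm{pr}(\mathcal E\cap\mathcal E')$ is bounded away from zero, however small $\gamma$ is. Otherwise $\mathrm{pr}(\mathcal G_{2n}\cap\mathcal E)\to0$ along a subsequence. The event $\mathcal G'=\{\mathrm{pr}(\mathcal G_{2n}\mid\mathcal D_n)\ge\gamma/2\}$ is symmetric, has probability at least $\gamma/2$, and satisfies
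$$\mathrm{pr}(\mathcal G'\cap\mathcal E)\le(2/\gamma)\,\mathrm{pr}(\mathcal G_{2n}\cap\mathcal E)\to0 .$$
This contradicts Lemma A3 for $\mathcal G_n$ and $\mathcal G'$.

Lemma A4 on $\mathcal E\cap\mathcal E'$, with $\sigma=\max(\sigma_{n,3},\sigma_{2n,6})$, now shows that $\sigma_{2n,6}/\sigma_{n,3}\to1$ and
$$
\|\phi_{n,3}-\phi_{2n,6}\|=o(\sigma_{n,3}),\qquad\theta_{n,3}-\theta_{2n,6}=o(n^{-1/2}\sigma_{n,3}). \tag{A7}
$$

*Step 3: the centre is the true parameter.* Comparing sample sizes to expose bias goes back to Quenouille (1949), and summing over doublings is the device of Hyers (1941). Drop the subscript 3 and put $u_n=n^{-1/2}\sigma_n$. Combine (A7) with (A6) at sample size $2n$. There is a nonincreasing sequence $\varepsilon_n\to0$, free of $P$, such that
$$\|\phi_{2n}-\phi_n\|\le\varepsilon_n\sigma_n,\qquad|\theta_{2n}-\theta_n|\le\varepsilon_nu_n .$$
With Lemma A5, this proves (i).

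Once $\varepsilon_n\le0.1$, we have $u_{2n}\le0.8u_n$. For fixed $n$ and $P$, it follows that $u_{2^jn}\to0$ and that $\theta_{2^jn}$ converges to a limit $\theta_\infty$, with
$$|\theta_n-\theta_\infty|\le\varepsilon_nu_n\sum_{j\ge0}0.8^j=5\varepsilon_nu_n .$$
By (A4), for every $t>0$ the estimator on $2^jn/3$ observations lies within $t$ of $\theta_\infty$ with probability at least $\gamma-o(1)$ as $j\to\infty$. Assumption (A) forces $\theta_\infty=\psi(P)$. Hence $|\theta_n-\psi(P)|\le5\varepsilon_nu_n$ for every $P\in\mathcal P$, which proves (ii).

By (i) and Lindeberg's theorem, $\mathbb P_n\phi_n/u_n$ is asymptotically standard normal, uniformly over $\mathcal P$. This gives (iii), and exact asymptotic coverage when $\mathrm{pr}(\mathcal G_n)\to1$. In that case, (A4) with $V=6$ and (A6) give the expansion of the unbagged estimator. ∎

### Corollary 1

*Proof.* If (a) holds, take $\varphi_m=\phi_{6m}$ in Theorem 2. The condition $\varsigma_m=o(m^{1/2})$ follows from consistency and asymptotic normality.

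If (b) holds, consistency is immediate. Let $n=6m$. By Chebyshev's inequality, the expansion holds with the same function $\varphi_m$ for bags of size $m$ and $2m$. Thus $\bar\Psi_3-\bar\Psi_6=o_p(n^{-1/2}\varsigma_m)$.

The sample variance of $\varphi_m$ is $\varsigma_m^2\{1+o_p(1)\}$, and the bound on $\|\varphi_m\|_\infty$ gives Hájek's condition. So for $V=3,6$, the conditional distribution of $n^{1/2}R_V/\varsigma_m$ converges in probability to $N(0,1)$. In particular, $n^{1/2}\tau/\varsigma_m\to1$ in probability, and (a) holds when $\xi_n\to0$ slowly enough.

For a fixed influence function, obtain $\varphi_m$ by truncating it at $m^{1/4}$ and recentring. ∎

### Corollary 2

*Proof.* The statistic $\tau$ is bounded. By Theorem 2(ii), $\sup_P\sigma_{n_0}<\infty$ for a sufficiently large fixed $n_0$. Theorem 2(i) then gives $\sup_P\sigma_n=O(n^\nu)$ along $n=2^jn_0$. Compute $\bar\Psi_3$ from the largest number of observations of this form that is available. This uses at least half of the sample and attains the stated rate. ∎

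### Theorem 3

*Proof.* The likelihood ratio of $P_{h_n}^n$ to $P^n$ has second moment $(1+\|h_n\|^2)^n=O(1)$. Events of vanishing probability under $P^n$ therefore have vanishing probability under $P_{h_n}^n$.

The event $\mathcal G_n$ and the statistics $\bar\Psi_3$ and $\tau$ do not depend on the distribution. Hence the conclusions of Theorem 2(ii) for $P$ and for $P_{h_n}$ both hold on $\mathcal G_n$ under $P_{h_n}^n$. By (B), this event has probability bounded away from zero, so the ratio of the two values of $\sigma_n$ tends to one. Under $P_{h_n}$, the function $\phi_n$ has mean $E(h_n\phi_n)$. Lemma A4, applied to the pairs
$$\{\psi(P)+E(h_n\phi_n),\ \phi_n-E(h_n\phi_n)\},\qquad\{\psi(P_{h_n}),\ \phi_{n,P_{h_n}}\},$$
proves (i).

For (ii), let $\phi_n^*$ be $\phi^*$ truncated at $n^{1/4}$ and recentred. Put $g_n=\phi_n-\phi_n^*$, $b_n=1+\sigma_n$ and $h_n=g_n/(n^{1/2}b_n)$. These $h_n$ satisfy the conditions of (i) for large $n$. Comparing (i) with the assumed expansion of $\psi$ gives $E\{g_n(\phi_n-\phi^*)\}=o(b_n^2)$, and hence $\|g_n\|=o(b_n)$. Since $b_n\le1+\|\phi_n^*\|+\|g_n\|$, the sequence $b_n$ is bounded. Therefore $\|g_n\|\to0$. ∎

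### Miscellaneous results

We justify the simulation procedure of §4.

*Proof.* An empirical distribution function based on $M$ independent draws is uniformly within $\xi$ of the true one with probability at least $1-2\exp(-2M\xi^2)$ (Massart, 1990). Apply this, given the data, to $|\bar\Psi_3-\bar\Psi_6|$, $R_3$ and $R_6$.

Outside an event of probability $6\exp(-2M\xi^2)$, passing the checks implies (1) and (2) with $\hat\tau$ in place of $\tau$ and with right sides $2\xi$. For small $\xi$, it follows that $\tau/\hat\tau=1+O(\xi)$ and that $\Psi$ is $C\xi$-reproducible. Condition (B) therefore holds with tolerances $C\xi$. The claim follows from Theorem 2(i) and (ii). ∎
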